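# A Short Proof of Convergence Rates for Linearized Phase Contrast Tomography

Claude

*Autonomous unpublished manuscript*

In 2015, Sixou stated convergence rates for linearized phase contrast tomography, in which mollified phase retrieval is followed by one of two filtered backprojections. We derive both results from a single short estimate, with exponents at least as large. The object has compact support and Sobolev regularity, and the error is measured on the object domain. As in the original work, the transfer function is assumed to degenerate only at the origin. We take the phase retrieval mollifier to be square integrable, and show that integrability alone does not suffice for the rates. For a radial mollifier, a modified filter gives the same rates when all zeros of the transfer function are kept.

## 1. Introduction

In propagation-based X-ray tomography, the refractive index of an object is computed from Fresnel diffraction patterns recorded in many directions [1]. For weak objects, the contrast transfer function (CTF) model makes the data linear in the unknown. A standard reconstruction divides by the CTF in a regularized way and then applies filtered backprojection. Sixou [2] studied its error as a power of the noise level $\delta$, when the division is regularized by a mollifier at frequency scale $\gamma$. For a rectangular backprojection window with cutoff $\gamma^{-\tau}$, and an object with $1/2+\epsilon$ derivatives in each slice, [2, Proposition 10] gives the exponent
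$$r_0=\min\Big\{\frac{\tau\epsilon}{\tau\epsilon+\tau+2},\ \frac{2-\tau}{4}\Big\}.\tag{1}$$
For the mollified approximate inverse of the Radon transform and an object in $W^{1,2}$, [2, Proposition 13] gives the exponent $1/8$. The two proofs are separate. They rest on Sobolev mapping properties of the Radon transform, bounds for reconstruction kernels, and difference quotients. We know of no other proof of these rates.

Our aim is one argument for both results which needs none of these tools. We split the error of the retrieved phase into a part that is small in $L^2$ and a low-frequency part whose Fourier transform is controlled in $L^1$. In polar Fourier coordinates, both backprojections are multiplications, so each part takes one line to estimate. The assumptions are listed in Sections 2 and 4.1. The transfer function degenerates only at the origin, the object is supported in a box on which the error is measured, and its slice norms are square integrable along the rotation axis. These make explicit the conventions of [2]. We add one assumption, that the mollifier lies in $L^2$; it cannot simply be dropped.

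The ingredients are classical. The Fourier analysis of filtered backprojection is found in Natterer [3], and Beckmann and Iske [4] use it to obtain convergence rates. The merging of phase retrieval with backprojection, in which the ramp filter partly cancels the singularity at the origin, is due to Bronnikov [5]; see also [6]. The description of the CTF as a three-dimensional multiplier appears in [7, 8]. Maretzke and Hohage [9] showed that compact support makes CTF inversion well posed. Brandt and Horn [10] study composed regularizations abstractly, with rates under source conditions.

Section 2 fixes the model, and Section 3 proves the splitting. Sections 4.1 and 4.2 complete the proof. Section 4.3, on which the proof does not depend, examines the assumptions on the transfer function and the mollifier.

## 2. The Model for Phase Contrast Tomography

### 2.1. The Direct Problem

Let $\Sigma=\Sigma_1\times\Sigma_2\times\Sigma_z$ be a bounded open box, with points $(x,z)$, $x\in\mathbb R^2$. The unknown $f\in L^2(\mathbb R^3)$, a multiple of the refractive index decrement, vanishes outside $\Sigma$. With $\bar\theta=(\cos\theta,\sin\theta)$, its projections are
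$$Pf(\theta,s,z)=\int_{\mathbb R} f(s\bar\theta+t\bar\theta^\perp,z)\,dt,\qquad(\theta,s,z)\in Z=[0,\pi)\times\mathbb R^2 .$$
We use the Fourier transform $\hat v(k)=\int v(y)e^{-iy\cdot k}dy$. On $Z$ it acts in $(s,z)$, with dual variable $k=(\xi,\eta)$. Unmarked norms are $L^2$ norms. Constants $c,C>0$ never depend on $\gamma$, $\delta$, or the noise.

Let $A$ be the Fourier multiplier with symbol $m(k)$. The data are
$$g^\delta=APf+n,\qquad \|n\|_{L^2(Z)}\le\delta .$$

### 2.2. The Transfer Function and Its Regularized Inverse

For one propagation distance, $m(k)=2\sin(u|k|^2)$ with $u>0$. In [2, Section 2.2] only the zero at the origin is retained, the others being regarded as removed by the use of several distances. We express this convention as follows.

**(A1)** The symbol $m$ is bounded and measurable, and $|m(k)|\ge c\min(1,|k|^2)$.

This is no stronger than what [2] uses: inequality (53) there, for the Gaussian mollifier and one value of $\gamma$, is this lower bound. Our assumption on the mollifier is the following.

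**(A2)** $\phi\in L^1(\mathbb R^2)\cap L^2(\mathbb R^2)$ and $|1-\hat\phi(k)|\le C|k|^2$.

The Gaussian and the normalized functions $(1-|y|^2)_+^\nu$, which are the examples in [2], satisfy (A2). For $0<\gamma\le1$, the regularized inverse $\tilde A_\gamma$ is the multiplier with symbol
$$\frac{1-\Phi(k)}{m(k)},\qquad \Phi(k)=\hat\phi(k/\gamma).\tag{2}$$

### 2.3. Polar Fourier Coordinates

Up to null sets, $(\theta,\xi,\eta)\mapsto K=(\xi\bar\theta,\eta)$ is a bijection from $Z$ onto $\mathbb R^3$. We use it to identify functions on the two spaces. Then
$$dK=|\xi|\,d\theta\,dk,\qquad |K|=|k|,\qquad \widehat{Pf}=\hat f .\tag{3}$$
The last identity is the Fourier slice theorem, which follows from Fubini's theorem. Smoothness is measured by
$$|f|_\sigma^2=\int|\xi|^{2\sigma}|\hat f|^2\,dK\le C\int\|f(\cdot,z)\|^2_{H^\sigma(\mathbb R^2)}\,dz .$$
We read the slicewise hypothesis of [2] as finiteness of the last integral, which is needed there to pass from slices to the volume.

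## 3. Regularization of the Phase Retrieval Step

**Proposition 1.** *Assume (A1) and (A2). Let $\varphi\in L^1(\mathbb R^2)\cap L^2(\mathbb R^2)$ and $n\in L^2(\mathbb R^2)$. Then*
$$\tilde A_\gamma(A\varphi+n)=\varphi+a+b,$$
*where $\hat b$ vanishes outside the unit disc and, for every $t\in(0,1]$,*
$$\|a\|\le C\big(\gamma\|\varphi\|_{L^1}+\|n\|\big),\qquad \int|k|^{1-t}|\hat b|\,dk\le C\gamma^{-t}\|n\|.\tag{4}$$
*The constants depend only on $m$, $\phi$, and $t$.*

*Proof.* Put
$$\hat a=-\Phi\hat\varphi+1_{|k|>1}\frac{1-\Phi}{m}\,\hat n,\qquad \hat b=1_{|k|\le1}\frac{1-\Phi}{m}\,\hat n .$$
Since $|1-\Phi|\le C\min(1,|k|^2/\gamma^2)$, assumption (A1) gives
$$\frac{|1-\Phi|}{|m|}\le\frac{C}{\gamma^2+\min(1,|k|^2)}.\tag{5}$$
The bound for $a$ follows from (5), $|\hat\varphi|\le\|\varphi\|_{L^1}$, and $\|\Phi\|=\gamma\|\hat\phi\|$. The bound for $b$ follows from (5) and the Cauchy–Schwarz inequality, because scaling gives
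$$\int_{\mathbb R^2}\frac{|k|^{2-2t}}{(\gamma^2+|k|^2)^2}\,dk=C\gamma^{-2t}.\qquad\square$$

**Remark 2.** Taking $t=1$ gives $\|b\|_{L^\infty}\le C\|n\|/\gamma$. On a bounded domain, the phase is therefore recovered with error $O(\gamma+\delta/\gamma)$. This is $O(\delta^{1/2})$ for $\gamma=\delta^{1/2}$, the rate of [2, Proposition 7].

Tikhonov regularization with parameter $\gamma^4$ also has the form (2), with $\Phi=\gamma^4/(\gamma^4+|m|^2)$. It satisfies (5) and $\|\Phi\hat\varphi\|\le C\gamma(\|\varphi\|_{L^1}+\|\varphi\|)$. Its error on the whole plane is thus $O(\gamma+\delta\gamma^{-2})$, which gives the rate $\delta^{1/3}$ of [2, Proposition 6].

The proofs in [2] use the bound $\|\tilde A_\gamma A\varphi-\varphi\|\le\gamma^2\|\varphi\|$, numbered (57) there. On the whole plane it fails when $\int\varphi\ne0$, since for the filter (2) the left side is asymptotic to $\gamma\|\phi\|\,|\int\varphi|$. We do not use it.

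## 4. Regularization of the Tomographic Problem

### 4.1. Filtered Backprojection

Fix $\tau>0$ and put $\omega=\gamma^{-\tau}$. Let $w$ be a measurable window on $\mathbb R^2$ with the following property, for some $\sigma>0$.

**(A3)** $|w(\zeta)|\le C(1+|\zeta|)^{-1/2}$ and $|1-w(\zeta)|\le C|\zeta|^\sigma$.

Write $W=w(\xi\bar\theta/\omega)$, and let $\Lambda_\omega$ be the multiplier with symbol $|\xi|W$. The filtered backprojection is
$$Bh(x,z)=\frac1{2\pi}\int_0^\pi(\Lambda_\omega h)(\theta,x\cdot\bar\theta,z)\,d\theta .$$
The rectangular window is $w=1_{|\zeta|\le1}$. The approximate inverse [11] with mollifier $\gamma^{-2}\kappa(x/\gamma)$ corresponds, by the planar slice theorem, to $w=\hat\kappa$ and $\tau=1$.

**Proposition 3.** *Under (A3), $B$ extends to a bounded operator from $L^2(Z)$ to $L^2(\mathbb R^3)$, with $\widehat{Bh}=W\hat h$. Moreover,*
$$\|BPf-f\|\le C\omega^{-\sigma}|f|_\sigma,\qquad \|Bh\|\le C\omega^{1/2}\|h\|,\qquad \|Bh\|_{L^\infty}\le C\int_Z|\xi||\hat h|\,d\theta\,dk.\tag{6}$$

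*Proof.* If $\hat h$ is bounded and compactly supported, writing out $\Lambda_\omega h$ and using (3) gives
$$Bh(x,z)=(2\pi)^{-3}\int e^{iK\cdot(x,z)}\,W\hat h\,dK .$$
Plancherel's theorem and $|\xi||W|^2\le C\omega$ give the second bound, so the identity $\widehat{Bh}=W\hat h$ extends to $L^2(Z)$. The first bound now follows from $|1-W|\le C(|\xi|/\omega)^\sigma$, and the third from $|W|\le C$. $\square$

### 4.2. Convergence Rates

The reconstruction is
$$f^{\gamma,\delta}=B\big(1_D\,\tilde A_\gamma g^\delta\big).$$
Here either $D=\mathbb R^2$, or $D$ is a bounded measurable set of the detector plane outside which all projections of $f$ vanish. The first choice is formula (72) of [2]. The second covers formula (69) there, which integrates only over $|s|\le1$. Indeed, $B$ acts on each slice separately, so on $\Sigma$ that formula is the case $D=[-1,1]\times\Sigma_z$.

**Theorem 4.** *Assume (A1)–(A3), $|f|_\sigma<\infty$, and $0<\tau<2$. Put*
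$$\beta=\min\Big\{\tau\sigma,\,1-\frac\tau2\Big\},\qquad \mu=\begin{cases}\tau/2,&D=\mathbb R^2,\\ 1+\tau/2,&D\text{ bounded}.\end{cases}$$
*Then, for $0<\gamma\le1$,*
$$\|f^{\gamma,\delta}-f\|_{L^2(\Sigma)}\le C\big(\gamma^\beta+\delta\gamma^{-\mu}\big).\tag{7}$$
*In particular, the choice $\gamma=\delta^{1/(\beta+\mu)}$ gives the error $O(\delta^{\beta/(\beta+\mu)})$ as $\delta\to0$.*

*Proof.* Apply Proposition 1 at each angle, noting that $\|Pf(\theta,\cdot)\|_{L^1}\le\|f\|_{L^1}$. Since $1_DPf=Pf$,
$$f^{\gamma,\delta}-f=(BPf-f)+B(1_Da)+B(1_Db).$$
By (4) and (6), the first two terms have norms at most $C\gamma^{\tau\sigma}$ and $C\gamma^{-\tau/2}(\gamma+\delta)$.

If $D=\mathbb R^2$, take $t=\tau/2$ in (4). Since $|\xi|\le|k|^{1-t}$ on the unit disc,
$$\|Bb\|_{L^2(\Sigma)}\le C\|Bb\|_{L^\infty}\le C\gamma^{-\tau/2}\int_0^\pi\|n(\theta,\cdot)\|\,d\theta\le C\delta\gamma^{-\tau/2}.$$
If $D$ is bounded, take $t=1$. Then $\|b(\theta,\cdot)\|_{L^\infty}\le C\|n(\theta,\cdot)\|/\gamma$, so
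$$\|B(1_Db)\|\le C\gamma^{-\tau/2}\|1_Db\|\le C\delta\gamma^{-1-\tau/2}.\qquad\square$$

**Corollary 5** (the rates of [2, Propositions 10 and 13]). *Assume (A1) and (A2), and let $D$ be of either type. With $\gamma$ chosen as in Theorem 4, the error in $L^2(\Sigma)$ satisfies the following.*

*(i) Let $w$ be the rectangular window, $0<\tau<2$, $\epsilon>0$, and $|f|_{1/2+\epsilon}<\infty$. Then the error is $O(\delta^{r_0})$, with $r_0$ as in (1). If $D=\mathbb R^2$, the exponent improves to*
$$\min\Big\{\frac{1+2\epsilon}{2+2\epsilon},\ 1-\frac\tau2\Big\}.$$

*(ii) Let $\tau=1$ and $w=\hat\kappa$, where $\int\kappa=1$ and $\kappa$ is a Gaussian or a compactly supported function in $H^{1/2}(\mathbb R^2)$. Let $f|_\Sigma\in W^{1,2}(\Sigma)$. Then the error is $O(\delta^{1/8})$. More precisely, a suitable $\sigma$ gives any exponent below $1/4$, and any exponent below $1/2$ if $D=\mathbb R^2$.*

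*Proof.* (i) The window satisfies (A3) with $\sigma=1/2+\epsilon$. We have $2\beta\ge\min\{\tau\epsilon,2-\tau\}$ and $2\mu\le\tau+2$, so
$$\frac{\beta}{\beta+\mu}\ge\frac{2\beta}{2\beta+\tau+2}\ge r_0 .$$
Setting $\mu=\tau/2$ gives the improved exponent.

(ii) Fix $0<\sigma<1/2$. Assumption (A3) is clear for a Gaussian. For compactly supported $\kappa$, the function $\hat\kappa$ is bounded and Lipschitz, which gives the second half of (A3). For the first half, pair $\kappa$ with $\chi(x)e^{-ix\cdot\zeta}$, where $\chi\in C_c^\infty$ equals $1$ on the support of $\kappa$. This function has $H^{-1/2}$ norm $O((1+|\zeta|)^{-1/2})$.

Next, let $v\in H^1(I)$ be extended by zero outside a bounded interval $I$. Integration by parts gives $|\hat v(\xi)|\le C\|v\|_{H^1(I)}/(1+|\xi|)$. Applied on lines parallel to the $x_1$ and $x_2$ axes, this shows that $|f|_\sigma<\infty$. Theorem 4 now applies with $\beta=\sigma$, and gives the exponent $\sigma/(\sigma+\mu)$ with $\mu=3/2$ or $\mu=1/2$. Let $\sigma$ approach $1/2$. $\square$

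Compact support and $H^{1/2}$ regularity of $\kappa$ are also used in [2], in (85) and (90). Part (ii) allows $f$ to jump across $\partial\Sigma$. The rates in [2] are called optimal because they balance an upper bound. They are upper bounds here as well, and our parameter choices differ from those made there.

### 4.3. The Role of the Assumptions

#### 4.3.1. The Other Zeros of the Transfer Function

For $m=2\sin(u|k|^2)$ and a Gaussian mollifier, the multiplier (2) is unbounded. Hence either a convention such as (A1) or a change of filter is necessary. It is enough to repeat the filter at every zero. Put $p=\pi/u$ and
$$\rho(k)=\operatorname{dist}\big(|k|^2,p\mathbb Z\big)^{1/2},$$
so that $\rho(k)=|k|$ near the origin. For radial $\phi$, we regard $\hat\phi$ as a function of the radius. As in [9], it is the compact support that controls the zeros.

**Proposition 6.** *Let $m=2\sin(u|k|^2)$ and $D=\mathbb R^2$. Assume (A2) with $\phi$ radial, (A3), $|f|_\sigma<\infty$, and $0<\tau<2$. Use $\Phi=\hat\phi(\rho/\gamma)$ in (2). Then (7) holds with $\mu=1+\tau/2$. In particular, the exponents $r_0$ and $1/8$ hold for the windows and objects of Corollary 5.*

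*Proof.* We first show that, for bounded measurable $G\ge0$ and $\psi\in L^2$ vanishing outside $\Sigma$,
$$\int_{\mathbb R^3}G(\rho)\,|\hat\psi|^2\,dK\le C\|\psi\|^2\int_{\mathbb R^2}G(|k|)\,dk.\tag{8}$$
By (3), $G(\rho)=F(|K|^2)$ for a $p$-periodic function $F\ge0$. Its mean is
$$\bar F=\frac2p\int_0^{p/2}G(\sqrt t)\,dt\le C\int_{\mathbb R^2}G(|k|)\,dk .$$
For an integer $j\ne0$, the multiplier $e^{2iuj|K|^2}$ on $\mathbb R^3$ is convolution with a Fresnel kernel of constant modulus $(8\pi u|j|)^{-3/2}$. This gives the standard dispersive bound
$$\Big|\int e^{2iuj|K|^2}|\hat\psi|^2\,dK\Big|\le C|j|^{-3/2}\|\psi\|_{L^1}^2\le C|j|^{-3/2}\|\psi\|^2 .$$
The Fejér means of $F$ are nonnegative, converge to $F$ almost everywhere, and have Fourier coefficients bounded by $\bar F$. Summing over $j$, including the trivial term $j=0$, and applying Fatou's lemma proves (8).

Since $|m|\ge c\rho^2$, we have $|1-\Phi|/|m|\le C/(\gamma^2+\rho^2)$. The Fourier transform of the error is
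$$(W-1)\hat f-W\Phi\hat f+W\frac{1-\Phi}{m}\,\hat n .$$
The first term has norm $O(\gamma^{\tau\sigma})$ by (6). The second has norm $O(\gamma)$, by (8) with $G(r)=|\hat\phi(r/\gamma)|^2$. Pair the third with $\hat\psi$, where $\psi\in L^2(\Sigma)$ and $\|\psi\|=1$. By (6) and by (8) with $G(r)=(\gamma^2+r^2)^{-2}$, the result is at most
$$C\,\|W\hat n\|_{L^2(dK)}\,\Big\|\frac{\hat\psi}{\gamma^2+\rho^2}\Big\|_{L^2(dK)}\le C\,\omega^{1/2}\delta\,\gamma^{-1}.$$
Taking the supremum over $\psi$ proves (7). $\square$

#### 4.3.2. Mollifiers That Are Only Integrable

In [2] the mollifier is only required to lie in $L^1$. This gives convergence, but no fixed rate.

**Proposition 7.** *Assume (A1), $D=\mathbb R^2$, and $0<\tau<2$.*

*(i) Assume (A3), and (A2) without the condition $\phi\in L^2$. For every $f\in L^2(\Sigma)$, the error in $L^2(\Sigma)$ tends to zero when $\gamma\to0$ and $\delta\gamma^{-\tau/2}\to0$.*

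*(ii) Let $w$ be rectangular or Gaussian, let $0\ne f\in C_c^\infty(\Sigma)$, and let $\hat\phi(k)=(1+|k|^2)^{-\alpha/2}$ with $\alpha>0$. For all $\gamma,\delta\in(0,1]$, the supremum of the error over $\|n\|\le\delta$ is at least $c\,\delta^{2\alpha/(2\alpha+\tau)}$.*

The mollifier in (ii) is a Bessel kernel, which is integrable [12, Chapter V] and satisfies the hypothesis of (i). For small $\alpha$, it violates any prescribed power rate.

*Proof.* (i) For exact data, the error has Fourier transform $(W(1-\Phi)-1)\hat f$. This tends to zero in $L^2$ by the Riemann–Lebesgue lemma and dominated convergence. The bound $C\delta\gamma^{-\tau/2}$ for the noise terms in Theorem 4 did not use $\phi\in L^2$.

(ii) Here $W$ and $\Phi$ take values in $[0,1]$, so
$$1-W(1-\Phi)\ge\Phi\ge\gamma^\alpha(1+|k|^2)^{-\alpha/2}.$$
Pairing with $f$ shows that the error for exact data is at least $c\gamma^\alpha$. This settles the claim when $\gamma$ is bounded away from zero.

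For small $\gamma$, put $\psi=f\cos(\omega x_1/2)$. Then $\hat\psi$ is the average of the translates of the Schwartz function $\hat f$ to $\pm K_0$, where $K_0=(\omega/2,0,0)$. By (3),
$$\|P\psi\|^2=C\int|\xi|^{-1}|\hat\psi|^2\,dK\le C/\omega .$$
Thus $n=\pm c\delta\omega^{1/2}AP\psi$ is admissible for small $c$. Its reconstruction has Fourier transform $\pm c\delta\omega^{1/2}W(1-\Phi)\hat\psi$, and $W(1-\Phi)$ is bounded below near $\pm K_0$. Pairing with $\psi$ shows that, for one of the two signs, the error is at least $c'\delta\omega^{1/2}$. Finally,
$$\max\{\gamma^\alpha,\delta\gamma^{-\tau/2}\}\ge\delta^{2\alpha/(2\alpha+\tau)}.\qquad\square$$

## 5. Conclusion

Under (A1)–(A3), the rates for both reconstruction schemes of [2] follow from one splitting of the phase error and the Fourier slice theorem. When the retrieved phase is not truncated, $0<\tau<2$, and $\tau\sigma\le1-\tau/2$, Theorem 4 gives the exponent $2\sigma/(2\sigma+1)$ for objects with $|f|_\sigma<\infty$. This is the classical exponent for Radon inversion alone [3]. For radial mollifiers, assumption (A1) can be replaced by the true single-distance transfer function if the filter is repeated at each zero, and the exponents of [2] are retained.
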